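# Repeated Elements Can Square the VC Dimension of Alkemic Counting Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares sets and multisets as representations of individuals for the decision-tree learner ALKEMY. We consider predicates that count the elements passing a test and compare the count with a threshold, and we ask how much their VC dimension can grow when elements may be repeated. If the dimension on sets is $d$, then the dimension on multisets is less than $d^2+11d$. The main result is that quadratic growth does occur, even when no element appears more than twice. The same jump can occur between any two consecutive bounds on multiplicity. One consequence is that adding a boolean attribute that no predicate tests can square the VC dimension of a hypothesis language.

## 1 Introduction

A user of ALKEMY [11] who wants to model a collection of objects has to choose between a set and a multiset. Our aim is to find out how much this choice can affect generalization.

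The starting point is Ng's study [12] of predicate classes on these two data types. For equality tests on $n$ elements, he shatters about $\log n$ sets. By making use of multiplicities, he shatters about $\log n+\frac12\log\log n$ multisets. Repetition thus raises the VC dimension of this class from $d$ to about $d+\frac12\log d$. This suggests a general question. *If the tests on elements are arbitrary but held fixed, how much can repetition add to the VC dimension?*

One might expect a constant factor at most when the multiplicities are small, since a multiset with multiplicities at most two is the sum of two sets. We show that multiplicity two can raise the dimension from $d$ to $\Omega(d^2)$, and that unlimited multiplicity cannot raise it above $d^2+11d$. We also determine, up to constant factors, how the dimension can vary over any fixed range of multiplicities. We know of no earlier comparison of this kind for general tests, nor of an earlier example in which the ratio of the two dimensions is unbounded.

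Section 2 defines the predicate classes, and Section 3 collects the known results we use. The new bounds are proved in Section 4 and applied to predicate rewrite systems in Section 5. Section 6 discusses them, and Section 7 closes with open questions and related work.

## 2 Counting Predicates in Alkemy

Only a small part of the formalism of [11] is needed. A *bag* over a set $X$ is a finite multiset, viewed as a finitely supported function $t:X\to\mathbb N_0=\{0,1,2,\ldots\}$. It is an *$M$-bag* if $t(x)\le M$ for all $x$. The 1-bags are thus the finite sets. For a predicate $f:X\to\{0,1\}$, we write
$$\langle t,f\rangle=\sum_{x\in X}t(x)f(x).$$
This count is computed by the transformation $(\mathit{domCard}\ f)$ on sets and by $(\mathit{domMcard}\ f)$ on multisets.

**Definition 1.** *Let $\mathcal F$ be a non-empty class of predicates over $X$. Its class of* counting predicates *is $\mathcal F^\#=\{c_{f,j}:f\in\mathcal F,\ j\in\mathbb N_0\}$, where*
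$$c_{f,j}(t)=\begin{cases}1&\text{if }\langle t,f\rangle\ge j;\\0&\text{otherwise.}\end{cases}$$
*We denote the VC dimension of $\mathcal F^\#$ on $M$-bags by $d_M(\mathcal F)$, and its VC dimension on all bags by $d_\infty(\mathcal F)$.*

Clearly $1\le d_1(\mathcal F)\le d_2(\mathcal F)\le\cdots\le d_\infty(\mathcal F)$.

*Example 2.* A predicate rewrite system $\rightarrowtail$ is a grammar that generates a predicate class $S_\rightarrowtail$, starting from the constantly true predicate $\mathit{top}$. Composition $\circ$ is read from left to right. For finite $X$, the rewrites
$$\mathit{top}\rightarrowtail(\mathit{domCard}\ f)\circ(\ge j)\qquad\text{where } f\in\mathcal F,\ 1\le j\le|X|+1$$
generate $\mathcal F^\#$ on sets. Hence $VCD(S_\rightarrowtail)=d_1(\mathcal F)$.

## 3 Error Bounds and Standard Results

Recall that a class *shatters* a set of individuals if it produces every labelling of them, and that its VC dimension $VCD$ is the supremum of the sizes of shattered sets. Agnostic learning of a class of dimension $d$, to accuracy $\varepsilon$ and with constant confidence, takes $\Theta(d/\varepsilon^2)$ examples in the worst case [1]. The error bound of [5] for decision trees also depends on the class of node functions through its VC dimension. A gap between $d_1$ and $d_2$ therefore appears both in the sample complexity of a single node and in that bound for whole trees.

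Throughout, $\log$ is to base 2, entropies are in bits, and $\|\cdot\|$ is the Euclidean norm. Besides Hoeffding's inequality and the basic properties of entropy [3], we use three known results.

**Proposition 3 ([13], [16]).** *A non-empty set $\Lambda\subseteq\{0,1\}^m$ shatters at least $|\Lambda|$ sets of coordinates. In particular, if $VCD(\Lambda)\le d$, then $|\Lambda|\le\sum_{i\le d}\binom mi\le(m+1)^d$. For $m\ge d\ge1$, the sum is also at most $(em/d)^d$.*

**Theorem 4 ([10]; see [14, Corollary 2.4]).** *There is a constant $c_0>0$ with the following property. Let $\xi$ be a random vector whose coordinates are independent and have mean 0, variance 1 and absolute value at most 2. Let $P_V$ be the orthogonal projection onto a subspace $V$ of dimension $m$. Then, for every vector $b$,*
$$\mathbf P\big[\|P_V\xi-b\|<\tfrac12\sqrt m\,\big]\le2e^{-c_0m}.$$

**Theorem 5 ([18]).** *Let $Z_1,\ldots,Z_D$ be independent and identically distributed, with mean 0, finite variance, a continuous positive density and finite differential entropy $\mathsf h(Z_1)$. If $N$ is an $m\times D$ matrix with orthonormal rows, then $\mathsf h(NZ)\ge m\,\mathsf h(Z_1)$.*

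## 4 Tools for Comparing VC Dimensions

We first show that the dimension on sets limits the size of $\mathcal F$, and through it the dimension on multisets. We then construct classes that reach this limit up to a constant factor.

### 4.1 Sets

We begin with a bound that holds for all bags.

**Proposition 6.** *If $\mathcal F^\#$ shatters $k$ bags, then $\binom k{\lfloor k/2\rfloor}\le|\mathcal F|$. Hence $2^k\le(k+1)|\mathcal F|$ and $k\le2\log|\mathcal F|+2$.*

*Proof.* For fixed $f$, the collections of bags picked out by the predicates $c_{f,j}$ form a chain. At most one of them has size $\lfloor k/2\rfloor$. The other two bounds follow from $2^k\le(k+1)\binom k{\lfloor k/2\rfloor}$ and $k+1\le2^{k/2+1}$. □

**Lemma 7.** *If $d=d_1(\mathcal F)$ is finite, then $VCD(\mathcal F)\le d$ and $\log|\mathcal F|\le d^2+7d$.*

*Proof.* The first claim holds because $c_{f,1}(\{x\})=f(x)$.

For the second, it is enough to bound the size of each finite $\mathcal F_0\subseteq\mathcal F$ with at least two members. Let $Y\subseteq X$ be a minimal finite set on which the members of $\mathcal F_0$ are distinct, and put $n=|Y|$. By minimality, for each $y\in Y$ there are $f_y,f'_y\in\mathcal F_0$ that differ on $Y$ only at $y$. For $t\subseteq Y$ we then have
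$$y\in t\iff\langle t,f_y\rangle\ne\langle t,f'_y\rangle .$$
Consider the $2n^2$ predicates $c_{f_y,j}$ and $c_{f'_y,j}$ with $y\in Y$ and $1\le j\le n$. By the equivalence above, they map the subsets of $Y$ to $2^n$ distinct binary vectors.

These vectors cannot shatter $2^{d+1}$ coordinates. If they did, we could name the corresponding predicates $c_A$, for $A\subseteq\{1,\ldots,d+1\}$, and choose sets $t_1,\ldots,t_{d+1}$ with $c_A(t_h)=1$ exactly when $h\in A$. These $d+1$ sets would be shattered. (This step is Assouad's duality argument [2].) Proposition 3 now gives
$$n\le2^{d+1}\log(2n^2+1)\le2^{d+1}(2+2\log n).$$
At $n_0=32d\,2^d$, the last expression is at most $28d\,2^d<n_0$. Since $n/(2+2\log n)$ is increasing for $n\ge2$, it follows that $n<n_0$. A second use of Proposition 3 yields
$$|\mathcal F_0|\le(en_0/d)^d\le2^{d^2+7d}.\qquad\square$$

**Theorem 8.** *If $d=d_1(\mathcal F)$ is finite, then $d_\infty(\mathcal F)<d^2+11d$. If $X$ is finite, then also $d_\infty(\mathcal F)\le2d\log(|X|+1)+2$.*

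*Proof.* If $d^2+11d$ bags were shattered, Proposition 6 and Lemma 7 would give $2^{4d}\le d^2+11d+1$. This is false for every $d\ge1$. The second bound follows from Proposition 6 and $|\mathcal F|\le(|X|+1)^d$. □

### 4.2 Multisets

Fix $M\ge1$ and a distribution $\nu$ on $\{0,\ldots,M+1\}$ with entropy $H(\nu)>\log(M+1)$. The uniform distribution will do. Let $\bar\nu$ be its mean and $\sigma^2$ its variance. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $M$ and $\nu$.

A *$\nu$-vector* is obtained by drawing each coordinate independently from $\nu$ and subtracting $\bar\nu$. Its coordinates lie in $Q=\{0,\ldots,M+1\}-\bar\nu$ and have absolute value at most $R=M+1$.

The next two lemmas show that the span of a few $M$-bags cannot lie mostly close to the span of a few $\nu$-vectors. The reason is that a coordinate of an $M$-bag carries less information than a coordinate of a $\nu$-vector.

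**Lemma 9.** *There are constants $\alpha,\delta\in(0,\frac12)$ with the following property. Let $k\ge1$ and $m\ge(1-\alpha)k$. Let $N$ be an $m\times D$ matrix with orthonormal rows, and let $C$ be any $m\times k$ matrix. Then a $\nu$-vector lies in*
$$\mathcal A(N,C)=\big\{w\in Q^D:\ \|Nw-Ct\|^2\le\delta m\text{ for some }t\in\{0,\ldots,M\}^k\big\}$$
*with probability at most $1-2\delta$.*

*Proof.* Suppose the probability is larger. Let $w$ be a $\nu$-vector, and let $Y$ be a point nearest to $Nw$ among the points $Ct$ with $t\in\{0,\ldots,M\}^k$. Since $t=0$ is allowed, $\|Nw-Y\|\le\|Nw\|$. Each coordinate of $Nw$ has fourth moment at most $3R^4$, so $\mathbf E\|Nw\|^4\le3R^4m^2$. Applying Cauchy–Schwarz on the event $w\notin\mathcal A(N,C)$ gives
$$\mathbf E\|Nw-Y\|^2\le\eta m,\qquad\text{where }\eta=\delta+\sqrt{6\delta}\,R^2 .$$

Let $G$ be an independent standard Gaussian vector in $\mathbb R^D$, let $\kappa>0$, and put $Z=w+\kappa G$. Write $I_\kappa$ for the mutual information between $w_1$ and $Z_1$. By Theorem 5,
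$$\mathsf h(NZ)\ge m\big(I_\kappa+\tfrac12\log(2\pi e\kappa^2)\big).$$
On the other hand, a Gaussian maximizes entropy for a given second moment, so
$$\mathsf h(NZ)\le H(Y)+\mathsf h(NZ-Y)\le k\log(M+1)+\tfrac m2\log\big(2\pi e(\kappa^2+\eta)\big).$$
Together these give
$$I_\kappa\le\frac{\log(M+1)}{1-\alpha}+\frac12\log\Big(1+\frac\eta{\kappa^2}\Big).$$
Choose $\alpha$ so that the first term on the right is less than $H(\nu)$. By Fano's inequality, $I_\kappa\to H(\nu)$ as $\kappa\to0$, so we can choose $\kappa$ with $I_\kappa$ larger than that term. A small enough $\delta$ now gives a contradiction. □

Put $\beta=\min\{\frac12,\frac\delta{2\sigma}\}$.

**Definition 10.** *Let $A$ be a $D\times l$ matrix, and let $\Pi$ be the orthogonal projection of $\mathbb R^l$ onto its row space. We call $A$* regular *if*

1. *all eigenvalues of $AA^\top$ lie in $[\sigma^2l/2,\ 2\sigma^2l]$, and*
2. *whenever $1\le k\le D$ and $t_1,\ldots,t_k\in\{0,\ldots,M\}^l$ are linearly independent, their span has a subspace $E'$ of dimension at least $\alpha k$ such that $\|q-\Pi q\|\ge\beta\|q\|$ for all $q\in E'$.*

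From here on, $L$ is a large integer and $D=L^2$. An event is *negligible* if it has probability $e^{-\Omega(L^4)}$. A union of $2^{O(L^2)}$ negligible events is again negligible.

**Lemma 11.** *Let $l\ge2^L$, and let the columns $w_1,\ldots,w_l$ of $A$ be independent $\nu$-vectors in $\mathbb R^D$. Then $A$ is regular outside a negligible event.*

*Proof.* By Hoeffding's inequality, all entries of $AA^\top-\sigma^2lI$ have absolute value at most $\sigma^2l/(2D)$, except with probability $2D^2e^{-\Omega(l/D^2)}$. This gives condition 1.

We next count the sets $\mathcal A(N,C)$ with $k\le D$. Each is the projection of a subset of $Q^D\times\{0,\ldots,M\}^k$ defined by one quadratic inequality. Quadratic polynomials in $D+k$ variables form a vector space of dimension $O(D^2)$, so these subsets form a class of VC dimension $O(D^2)$ [1, Chap. 3]. Their domain has $2^{O(D)}$ points. By Proposition 3, there are $2^{O(D^3)}$ sets $\mathcal A(N,C)$.

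If $m\ge(1-\alpha)k$, then by Lemma 9 and Hoeffding's inequality, a given $\mathcal A(N,C)$ contains $(1-\delta)l$ or more of the columns with probability at most $e^{-2\delta^2l}$. Outside a negligible event, therefore, no such set does. We show that this, together with condition 1, implies condition 2.

Let $E$ be the span of $t_1,\ldots,t_k$. Diagonalizing the quadratic form $\|q-\Pi q\|^2$ on $E$ gives a decomposition $E=E'\oplus E''$, with $\|q-\Pi q\|\ge\beta\|q\|$ on $E'$ and $\|q-\Pi q\|\le\beta\|q\|$ on $E''$. Suppose that $m=\dim E''>(1-\alpha)k$.

Since $\beta\le\frac12$, we have $\|q-\Pi q\|^2\le2\beta^2\|\Pi q\|^2$ on $E''$. In particular, $\Pi$ is injective there. The space $\{a\in\mathbb R^D:A^\top a\in\Pi E''\}$ therefore has dimension $m$. Take an orthonormal basis $a_1,\ldots,a_m$ of it as the rows of $N$. Choose $q_r\in E''$ with $\Pi q_r=A^\top a_r$, and define $C$ by $q_r=\sum_hC_{rh}t_h$. Writing $t(i)=(t_1(i),\ldots,t_k(i))$, we get
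$$\sum_{i=1}^l\|Nw_i-Ct(i)\|^2=\sum_{r=1}^m\|\Pi q_r-q_r\|^2\le4\beta^2\sigma^2lm\le\delta^2lm .$$
So at least $(1-\delta)l$ columns lie in $\mathcal A(N,C)$, a contradiction. □

We can now prove the main result.

**Theorem 12.** *For every $M\ge1$ there is a constant $K$ such that, for all sufficiently large $L$, there is a class $\mathcal F$ of $2^{L^2}$ predicates over a set of $2^{20L}$ elements with*
$$d_M(\mathcal F)<KL\qquad\text{and}\qquad d_{M+1}(\mathcal F)\ge L^2 .$$

*Proof.* There are four stages. In the first, we generate predicates at the leaves of a random tree and adjust them slightly, so that they shatter $L^2$ random $(M+1)$-bags. In the second, we show that the predicates below a node form a tight cluster if the adjustments are ignored. In the third, we use regularity to show that fixed $M$-bags usually receive few labellings from such a cluster, despite the adjustments. In the fourth, we pass from fixed bags to all bags.

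The integer $K$ is chosen large first, and then $L$ is taken large in terms of $K$.

**Stage 1** Put $n=2^{20L}$, $X=\{1,\ldots,n\}$ and $B=2^L$. Take the complete $B$-ary tree with levels $0,\ldots,L$. It has $2^D$ leaves, which we identify in any way with the sign vectors $s\in\{-1,1\}^D$. A leaf counts as lying below itself.

Each node $u$ will receive a vector $x_u\in\{-1,0,1\}^n$. Its set of *free* coordinates is $U_u=\{i:x_u(i)=0\}$. For a $D\times n$ matrix $W$, we write $W_u$ for $W$ with the columns outside $U_u$ replaced by zero. The all-ones vector is $\mathbf 1$. Put
$$n_\ell=2^{20L-8\ell}\ \ (0\le\ell<L),\qquad n_L=2^{11L+8},\qquad\tau=2L^2\sqrt{n_L}.$$

Alg. **Grow**

1. Draw a $D\times n$ matrix $W$ whose columns are independent $\nu$-vectors.
2. Set $x_{\mathrm{root}}=0$.
3. Working downwards, for each node $v$ with parent $u$, set $x_v=x_u+\xi_v$. The vector $\xi_v$ is zero outside $U_u$. On $U_u$ its coordinates are independent, equal to $0$ with probability $p$, and equal to each of $\pm1$ with probability $(1-p)/2$. Here $p=2^{-L}$ if $v$ is a leaf, and $p=2^{-8}$ otherwise.
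4. For each leaf $s$:
   - (a) Let $g_s=(W_sW_s^\top)^{-1}\big(\tau s-W(\mathbf 1+x_s)\big)$, provided the inverse exists and this vector has norm at most $2^{-L/2}$. Otherwise let $g_s=0$. Put $\mu_s=W_s^\top g_s$.
   - (b) Draw $y_s\in\{-1,1\}^n$ with independent coordinates and mean $x_s+\mu_s$. Put $\zeta_s=y_s-x_s-\mu_s$.
5. Return $\mathcal F=\{f_s:s\text{ a leaf}\}$, where $f_s=(\mathbf 1+y_s)/2$.

Every draw uses fresh randomness. Step 4(b) is possible because $\mu_s$ is supported on $U_s$ and its entries have absolute value at most $RL2^{-L/2}\le1$. The rounding error $\zeta_s$ is also supported on $U_s$.

Call a node $u$ on level $\ell$ *good* if $n_\ell/2\le|U_u|\le2n_\ell$ and the columns of $W$ indexed by $U_u$ form a regular matrix. Call a leaf $s$ *accurate* if
$$\|W(\mathbf 1+y_s)-\tau s\|_\infty<\tau .$$

We claim that, outside a negligible event, all nodes are good and all leaves are accurate. The number $|U_u|$ is binomial with mean $n_\ell$, and $U_u$ is independent of $W$. The first part therefore follows from Hoeffding's inequality and Lemma 11.

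For the second part, apply Hoeffding's inequality twice, first given $x_s$ and then given $W$ and $x_s$. Outside a negligible event, every leaf satisfies
$$\|W(\mathbf 1+x_s)\|_\infty\le L^2\sqrt n\qquad\text{and}\qquad\|W\zeta_s\|_\infty\le L^2\sqrt{|U_s|}<\tau .$$
For a good leaf, the vector in Step 4(a) then exists and has norm $O(L^3\sqrt n/n_L)=O(L^32^{-L})$. It is therefore used as $g_s$, and $W(\mathbf 1+y_s)=\tau s+W\zeta_s$. This proves the claim.

Now let $T_h$ be row $h$ of $W$ plus $\bar\nu\mathbf 1$. This is an $(M+1)$-bag. For an accurate leaf $s$, the number
$$\langle T_h,f_s\rangle-\bar\nu\langle\mathbf 1,f_s\rangle=\tfrac12\big(W(\mathbf 1+y_s)\big)_h$$
is non-zero and has sign $s_h$. With $j=\lceil\bar\nu\langle\mathbf 1,f_s\rangle\rceil$, we thus have $c_{f_s,j}(T_h)=1$ exactly when $s_h=1$. When all leaves are accurate, it follows that the $f_s$ are distinct and that $T_1,\ldots,T_D$ are shattered.

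**Stage 2** Write $\mathbf P_v$ and $\mathbf E_v$ for probability and expectation given $W$ and the vectors $x_u$ on the path from the root to $v$, including $x_v$. For $z\in\mathbb R^n$, define
$$Z_v(z)=\max\{\langle z,\ x_s-x_v+\zeta_s\rangle:\ s\text{ a leaf below }v\}.$$
Although the maximum may range over as many as $B^L$ leaves, we show that its tail bound loses only a factor $B$. Specifically, for every fixed unit vector $z$ and every $\lambda>0$,
$$\mathbf P_v[Z_v(z)\ge\lambda]\le Be^{-\lambda^2/8}.\tag{1}$$

Let $\phi(r)=2\min\{r^2,|r|\}$. We prove by induction from the leaves that, for every $z\in\mathbb R^n$,
$$\mathbf E_v\,e^{Z_v(z)}\le B\exp\sum_{i\in U_v}\phi(z_i).\tag{2}$$
Applying (2) to $\lambda z/4$ and using Markov's inequality then gives (1).

At a leaf $s$, the coordinates of $\zeta_s$ are independent and centred, and each ranges over an interval of length 2. Hence $\mathbf E_se^{r\zeta_s(i)}\le\min\{e^{r^2/2},e^{2|r|}\}\le e^{\phi(r)}$, and (2) follows.

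At an internal node $u$, we have $2Z_u(z)=\max_v\big(\langle2z,\xi_v\rangle+Z_v(2z)\big)$, where $v$ ranges over the $B$ children. By Jensen's inequality and the induction hypothesis,
$$\big(\mathbf E_ue^{Z_u(z)}\big)^2\le\sum_v\mathbf E_u\,e^{\langle2z,\xi_v\rangle+Z_v(2z)}\le B^2\prod_{i\in U_u}\Big((1-p)\cosh(2z_i)+p\,e^{\phi(2z_i)}\Big).$$
It remains to check that $(1-p)\cosh(2r)+pe^{\phi(2r)}\le e^{2\phi(r)}$ whenever $p\le2^{-8}$. For $|r|\ge1$, both $\cosh(2r)$ and $e^{\phi(2r)}$ are at most $e^{4|r|}=e^{2\phi(r)}$. For $|r|\le1$, the left side is at most
$$e^{2r^2}\big(1+p(e^{6r^2}-1)\big)\le e^{2r^2}(1+403pr^2)\le e^{4r^2}=e^{2\phi(r)} .$$
This proves (2).

**Stage 3** Put $d=KL$, so that $d\le D$. Fix $M$-bags $t_1,\ldots,t_d$ and a threshold $j$ before running **Grow**. For a node $v$, let
$$\Lambda(v)=\big\{(c_{f_s,j}(t_1),\ldots,c_{f_s,j}(t_d)):\ s\text{ an accurate leaf below }v\big\}.$$
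We show that there is a constant $\gamma>0$, independent of $K$, such that whenever the parent $u$ of $v$ is good,
$$\mathbf P_u\big[|\Lambda(v)|>2^{(1-\gamma)d}\big]\le2^{-\gamma d}.\tag{3}$$

Fix $J\subseteq\{1,\ldots,d\}$ with $|J|\ge d/4$. We will bound the probability that $\Lambda(v)$ shatters $J$. Write $U=U_u$, and identify $\mathbb R^U$ with the vectors supported on $U$. Let $t'_h$ be the restriction of $t_h$ to $U$. For a leaf $s$ below $v$, put $\Delta_s=y_s-x_u\in\mathbb R^U$. With $\theta_h=2j-1-\langle t_h,\mathbf 1+x_u\rangle$, we have
$$\langle t'_h,\Delta_s\rangle-\theta_h=2\langle t_h,f_s\rangle-2j+1 .$$
This is positive if $c_{f_s,j}(t_h)=1$ and negative otherwise. So if $J$ is shattered, then for every non-zero coefficient vector $(\rho_h)_{h\in J}$, some accurate leaf $s$ below $v$ satisfies
$$\sum_{h\in J}\rho_h\big(\langle t'_h,\Delta_s\rangle-\theta_h\big)>0.\tag{4}$$

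If $\sum_h\rho_ht'_h=0$ for some $\rho\ne0$, then (4) cannot hold for both $\rho$ and $-\rho$, and $J$ is not shattered. We may therefore assume that the $t'_h$ with $h\in J$ are linearly independent. Let $\theta$ be the linear functional on their span with $\theta(t'_h)=\theta_h$.

Let $\Pi$ be the projection onto the row space of $W_u$, and let $E'$ be the subspace given by regularity. Put $V=\{q-\Pi q:q\in E'\}$ and $m=\dim V=\dim E'$. Then $\alpha d/4\le m\le D$. Each $z\in V$ comes from a unique $q(z)\in E'$, and
$$q(z)=z+W_u^\top a(z)$$
for a unique $a(z)\in\mathbb R^D$. Both $q(z)$ and $a(z)$ are linear in $z$. Regularity gives $\|W_u^\top a(z)\|\le\|q(z)\|\le\|z\|/\beta$, and hence $\|a(z)\|=O(\|z\|/\sqrt{|U|})$.

Define $b\in V$ by
$$\langle z,b\rangle=\theta(q(z))+\langle a(z),W(\mathbf 1+x_u)\rangle\qquad(z\in V).$$
Both $V$ and $b$ are fixed under $\mathbf P_u$. Since $W_u\Delta_s=W(\mathbf 1+y_s)-W(\mathbf 1+x_u)$, we have
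$$\langle q(z),\Delta_s\rangle-\theta(q(z))=\langle z,\Delta_s-b\rangle+\langle a(z),W(\mathbf 1+y_s)\rangle .$$
An accurate leaf has $\|W(\mathbf 1+y_s)\|\le2\tau L$. For a unit vector $z$, the last term then has absolute value $O(L^3\sqrt{n_L/|U|})=O(L^32^{-L/2})$, which is at most 1. By (4), if $J$ is shattered, then
$$\text{for every unit }z\in V,\text{ some leaf }s\text{ below }v\text{ has }\langle z,\Delta_s-b\rangle>-1.\tag{5}$$

We now show that (5) is unlikely. Write $\Delta_s=\xi_v+\mu_s+(x_s-x_v+\zeta_s)$, and consider the three parts in turn.

*(a) The step to $v$.* By Theorem 4, applied to $\xi_v/\sqrt{1-p}$ in $\mathbb R^U$, we have $\|b-P_V\xi_v\|\ge\sqrt m/4$ except with probability $2e^{-c_0m}$. When this holds, let $z^*$ be the unit vector in the direction of $b-P_V\xi_v$. Then $\langle z^*,\xi_v-b\rangle\le-\sqrt m/4$.

*(b) The adjustment.* Fix an orthonormal basis of $V$, a vector $z$ in that basis, and a leaf $s$ below $v$. Under $\mathbf P_u$, the events $i\in U_s$, for $i\in U$, are independent and equally likely. Since $W_uz=0$, the sum
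$$(W_sz)_h=\sum_{i\in U}W_{hi}\,z_i\,[i\in U_s]$$
has mean zero. By Hoeffding's inequality, its absolute value exceeds $L^2$ with probability at most $2e^{-2L^4/R^2}$. Outside a negligible event, we therefore have
$$|\langle z,\mu_s\rangle|=|\langle W_sz,g_s\rangle|\le L^32^{-L/2}$$
for all such $z$ and $s$. It follows that $\|P_V\mu_s\|\le L^42^{-L/2}\le1$ for all leaves $s$ below $v$.

*(c) The rest of the subtree.* The vector $z^*$ is fixed under $\mathbf P_v$. By (1), we have $Z_v(z^*)<\sqrt m/8$ except with probability $Be^{-m/512}$.

When (a), (b) and (c) all hold, every leaf $s$ below $v$ satisfies
$$\langle z^*,\Delta_s-b\rangle\le-\tfrac14\sqrt m+1+\tfrac18\sqrt m\le-1,$$
so (5) fails. The probability that $J$ is shattered is thus at most
$$2e^{-c_0m}+e^{-\Omega(L^4)}+Be^{-m/512}.$$
Recall that $m\ge\alpha d/4$ and $B=2^{d/K}$. There is therefore a constant $\gamma\in(0,\frac1{20})$, depending only on $\alpha$ and $c_0$, such that this sum is at most $2^{-3\gamma d}$ once $K$ and then $L$ are large enough.

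At most $2^{0.82d}$ subsets of $\{1,\ldots,d\}$ have size less than $d/4$. Hence, by Proposition 3,
$$\mathbf E_u|\Lambda(v)|\le2^{0.82d}+2^{(1-3\gamma)d}\le2^{(1-2\gamma)d}.$$
Markov's inequality gives (3).

**Stage 4** Increase $K$ if necessary so that $\gamma K\ge63$. Keep the bags and the threshold fixed for the moment. Call a node $v$ *rich* if it is the root, or if its parent is good and $|\Lambda(v)|>2^{(1-\gamma)d}$.

Given $W$ and the vectors $x_u$ on all levels less than $\ell$, the subtrees rooted on level $\ell$ are generated independently. By (3), any $r$ specified nodes on a level $\ell\ge1$ are all rich with probability at most $2^{-\gamma dr}$.

Call a set of $r$ nodes on one level *compact* if these nodes and their ancestors number at most $2r$ in total. A compact set is determined by a depth-first traversal of the subtree formed by it and its ancestors. Such a traversal has at most $4r$ moves, each going either to one of $B$ children or to the parent. Padding with moves of the second kind, we see that there are at most $(B+1)^{4r}$ compact sets of size $r$. The probability that some compact set of more than $n^2$ nodes is entirely rich is therefore at most
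$$\sum_{r>n^2}\big((B+1)^42^{-\gamma d}\big)^r\le\sum_{r>n^2}2^{-r}=2^{-n^2}.$$

On $M$-bags, only the thresholds $0,\ldots,Mn+1$ need be considered. There are thus $(M+1)^{nd}(Mn+2)=2^{o(n^2)}$ choices of bags and threshold. Consequently, some outcome of **Grow** has both of the following properties.

- All nodes are good and all leaves are accurate.
- For every choice of bags and threshold, no compact set of more than $n^2$ nodes is entirely rich.

Fix such an outcome. By Stage 1, $|\mathcal F|=2^{L^2}$ and $d_{M+1}(\mathcal F)\ge L^2$.

Now take any $M$-bags $t_1,\ldots,t_d$ and any threshold. Since all nodes are good, every ancestor of a rich node is rich. Let $r_\ell$ be the number of rich nodes on level $\ell$, and choose $\ell$ to maximize $2^{-\ell}r_\ell$. Then $\sum_{i<\ell}r_i\le r_\ell$, so the rich nodes on level $\ell$ form a compact set, and $r_\ell\le n^2$. It follows that $r_i\le2^in^2$ for all $i$. In total there are fewer than $2^{L+1}n^2$ rich nodes.

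No leaf is rich, so every leaf lies below a non-rich child of a rich node. Hence
$$|\Lambda(\mathrm{root})|\le2^{L+1}n^2\cdot B\cdot2^{(1-\gamma)d}.$$
Summing over the $Mn+2$ thresholds, we find that $\mathcal F^\#$ gives $t_1,\ldots,t_d$ at most
$$O(2^{62L})\cdot2^{d-\gamma KL}<2^d$$
labellings. Therefore $d_M(\mathcal F)<KL$. □

**Observation 13.** *Few repetitions are needed. For $M=1$ and fixed $\eta\in(0,\frac12]$, let $\nu$ give probability $\eta$ to the value 2 and probability $(1-\eta)/2$ to each of 0 and 1. Its entropy exceeds 1, so the proof applies, with $K$ depending on $\eta$. Outside a negligible event, each $T_h$ has at least $n/3$ distinct elements, of which at most $2\eta n$ are repeated. Quadratic growth thus persists when only an arbitrarily small fixed fraction of the elements of a bag may occur twice.*

Theorem 12 also shows that, up to constant factors, monotonicity and the quadratic bound are the only constraints on an initial segment of the sequence $d_1,d_2,\ldots$

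**Corollary 14.** *For every $r$ there is a constant $C_r$ with the following property. For all positive integers $k_1\le k_2\le\cdots\le k_r\le k_1^2$, some finite class $\mathcal F$ satisfies*
$$k_M\le d_M(\mathcal F)\le C_r\,k_M\qquad(M=1,\ldots,r).$$

*Proof.* Choose $L_0$ so that Theorem 12 holds for all $M<r$ and $L\ge L_0$, and put $L=\max\{k_1,L_0\}$. Let $\mathcal F_1$ consist of all predicates on $k_1$ elements. For $2\le i\le r$, take the class of Theorem 12 with $M=i-1$. Let $\mathcal F_i$ be a subclass of size at most $2^{k_i}$ whose counting predicates still shatter $k_i$ of the $i$-bags. Place these classes on disjoint domains, extend their members by zero, and let $\mathcal F$ be their union. Then $d_M(\mathcal F)\ge d_M(\mathcal F_M)\ge k_M$.

For $i\le M$, Proposition 6 gives $d_M(\mathcal F_i)\le2k_M+2$. For $i>M$, Theorem 12 gives $d_M(\mathcal F_i)=O_r(L)=O_r(k_M)$. Finally, by Proposition 3, a union of $r$ classes of VC dimension at most $k$ has VC dimension $O(k+\log r)$. □

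## 5 Some Illustrations

We look at three settings. Repetition has little effect in the first. In the other two, a small change of representation squares the VC dimension.

### 5.1 Equality Tests and Climate

Let $\mathcal F$ consist of the equality tests on $n$ elements. On sets, $\mathcal F^\#$ has at most $n+2$ distinct members, so [12, Lemma 16] gives $d_1(\mathcal F)=\log n+O(1)$. On multisets, the lower bound of [12, Theorem 20] matches Proposition 6, and so
$$d_\infty(\mathcal F)=\max\Big\{k:\binom k{\lfloor k/2\rfloor}\le n\Big\}=d_1(\mathcal F)+\tfrac12\log d_1(\mathcal F)+O(1).$$

The Climate system of [12, §5.2] consists of counting predicates over $4^4=256$ distinct tests. Since $\binom{11}5=462>256$, Proposition 6 lowers the upper bound given there from 11 to 10.

### 5.2 An Attribute That Is Never Tested

Take the class $\mathcal F$ of Theorem 12 with $M=1$. Let $\mathit{Item}$ be a type whose $n$ constants are the elements of its domain, and let $\Omega$ be the type of the booleans.

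**Representation of Individuals** We compare two types. The second records one extra bit with each item.
$$\mathit{Plain}=\{\mathit{Item}\}\qquad\qquad\mathit{Tagged}=\{\mathit{Item}\times\Omega\}$$

**Predicate Rewrite Systems** For $f\in\mathcal F$ and $1\le j\le2n+1$, the systems for the two types contain, respectively,
$$\begin{aligned}\mathit{top}&\rightarrowtail_1(\mathit{domCard}\ f)\circ(\ge j),\\ \mathit{top}&\rightarrowtail_2(\mathit{domCard}\ (\mathit{proj}_1\circ f))\circ(\ge j).\end{aligned}$$
Here $\mathit{proj}_1$ selects the item from a pair. The two systems have the same number of rewrites, and neither tests the extra bit.

**Proposition 15.** $VCD(S_{\rightarrowtail_1})<KL$ *and* $VCD(S_{\rightarrowtail_2})\ge L^2$.

*Proof.* The first dimension is $d_1(\mathcal F)$. Forgetting the tags maps the individuals of type $\mathit{Tagged}$ onto the 2-bags and preserves all counts. The second dimension is therefore $d_2(\mathcal F)$. Now apply Theorem 12. □

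By Theorem 8, no number of untested attributes can raise the dimension of a class $\mathcal F^\#$ on sets from $d$ to $d^2+11d$.

### 5.3 Lists

The East-West system of [12, §5.3] uses the transformation $\mathit{listToSet}$ to turn a list into a set before testing its members. Suppose the individuals are lists of type $\mathit{List}\ \mathit{Item}$, with $\mathcal F$ as in §5.2. The predicates
$$\mathit{listToSet}\circ(\mathit{domCard}\ f)\circ(\ge j)$$
have VC dimension $d_1(\mathcal F)<KL$. If the list is instead turned into a multiset and $\mathit{domMcard}$ is applied, the dimension is at least $L^2$. This remains true on lists in which no item occurs three times.

## 6 Discussion

Ng [12] observes that in his examples the VC dimension is close to the logarithm of the number of predicates, and he asks how this should be interpreted. Our results give an answer for the classes $\mathcal F^\#$. By Proposition 6 and Lemma 7, $\log|\mathcal F|$ always lies between $\frac12d_1(\mathcal F)-1$ and $d_1(\mathcal F)^2+7d_1(\mathcal F)$. Within this range, its accuracy as an estimate of the VC dimension can depend on the individuals. Both systems of §5.2 have $2^{L^2+O(L)}$ predicates. Counting them gives the right answer to leading order for one system, and gives the square of the right order for the other.

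A large gap needs many distinct elements. By Theorem 8, the ratio $d_\infty/d_1$ is $O(\log n)$ on a domain of $n$ elements. Theorem 12 shows that $d_2/d_1$ already reaches this order. The worst-case ratio is therefore $\Theta(\log n)$, and the exponential size of the domain in Theorem 12 cannot be avoided.

These are worst-case statements. The classes are random and the constant $K$ is large, so we do not claim that such gaps arise in the small hand-written systems of [11].

## 7 Conclusion

We have determined, up to a constant factor, how much repeated elements can add to the VC dimension of counting predicates. The dimension can be squared and no more, and multiplicity two is enough for this. A VC dimension calculated for sets therefore cannot in general be reused for multisets, even when repetitions are rare.

**Future Work** The best constant in front of $d^2$ is not determined here. It would also be useful to have an explicit class with a quadratic gap, preferably one generated by a short rewrite system. Finally, our constant $K$ depends on $M$, and we do not know how the largest gap between $d_M$ and $d_{M+1}$ behaves when $M$ grows with $d_M$.

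**Related Work** The closest work is [12], whose results for equality tests prompted our question. In multiple-instance learning, counting predicates appear as the threshold-based concepts of Weidmann, Frank and Pfahringer [17]. Sabato and Tishby [15] bound the VC dimension on bags of size $r$ by $O(VCD(\mathcal F)\log r)$ for any fixed boolean aggregation rule, and they construct classes attaining this order. Their bounds concern bag size and do not compare sets with multisets over the same class.

Hanneke and Shaeiri [8] recently bounded the size of a class in terms of its VC dimension, star number and threshold dimension. A large star or threshold lets counting predicates shatter logarithmically many sets, so their theorem offers another route to the order of magnitude in Lemma 7. We regard Theorem 8 as the easy half of the answer, and the separation in Theorem 12 as the main contribution.

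Multiplicities can be read as the weights of a threshold gate. The effect of weight size on what gates and circuits can compute is studied in [6] and [9]. Our question concerns a different quantity, namely how many gates can take all combinations of values on a given set of inputs.

Several ingredients of the proof are borrowed. Step 3 of **Grow** iterates the random restrictions of circuit complexity [4], and Step 4(b) is randomized rounding [19]. Stage 2 is a form of chaining. Lemma 9 is a rate–distortion argument in the style of Shannon's lower bound (see [3], [7]), combined with the inequality of Zamir and Feder [18].
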